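# A Short Convergence Proof for Q-learning with Forward Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with forward projection (QLFP) lets an online seller learn which price discount to offer at each reputation score. Its main guarantee, due to Xie, Li, and Lui, is almost sure convergence to the optimal action values. The setting has finitely many scores and discounts, ratings and demand that improve stochastically with reputation, waiting times that are not identically zero, and Robbins–Monro learning rates at every state-action pair. We give a short, self-contained proof of this theorem. We divide the error by a non-decreasing scale and examine the lowest score at which it exceeds the expected discount factor. The projection cannot sustain the error there, so a scalar recursion yields a contradiction. No preliminary bound on the iterates and no convergence theorem for Q-learning are needed. The only probabilistic input is the convergence of $L^2$-bounded martingales. The proof covers every initial table and profits of either sign.

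**Key Words and Phrases:** Q-learning, monotone projection, semi-Markov decision process, reputation

## 1 INTRODUCTION

A new seller on an E-commerce platform attracts few buyers and therefore collects ratings slowly. A price discount brings ratings sooner, at the cost of present profit. Xie, Li, and Lui [17] modeled this tradeoff as a semi-Markov decision process and proposed the QLFP algorithm to solve it from transaction data. QLFP performs a Q-learning update and, if the new estimate is non-negative, raises the estimates at higher reputation scores to restore their order. The main theorem [17, Theorem 4] asserts that the estimates converge almost surely to the optimal action values $Q(s,a)$.

Two features complicate the proof. First, future profit is discounted by a random factor that can be arbitrarily close to one, so the usual deterministic bound on Q-learning iterates is unavailable. Second, the projection can enlarge the error. To see this, fix a price discount and two adjacent scores whose expected discount factors are $0.5$ and $0.8$.

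**Case 1 (Positive Values).** *The true values are $0.5$ and $0.8$. An estimate of $0.9$ at the lower score has error $0.4$. Copied to the higher score, it has error $0.1$.*

**Case 2 (Negative Values).** *The true values are $-0.25$ and $-0.4$, as can happen in the model (Section 4.2). An estimate of $0$ at the lower score has error $0.25$. Copied to the higher score, it has error $0.4$.*

The error grows in Case 2, but its ratio to the expected discount factor does not: $0.25/0.5=0.4/0.8$. This suggests two questions. (1) Does the discount factor always provide the right unit for the error? (2) Can boundedness and convergence be obtained from one argument? For the finite model of [17], we answer both affirmatively:

- We prove one comparison lemma (Lemma 3) that handles boundedness, noise, and projection together.
- We deduce the full convergence theorem (Theorem 1), under the order assumptions and learning-rate conditions of [17]. The monotonicity that it needs is proved here, and no lemma of [17] is invoked.
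- We cover negative action values, which the projection estimate in [17] does not address, and we remove the condition on the initial table.

Section 2 discusses earlier proofs. Section 3 describes the model, and Section 4 states its monotonicity properties. Section 5 states the algorithm and the convergence results. All proofs are in Section 6, and Section 7 concludes.

## 2 RELATED WORK

QLFP was introduced in [16]. The only earlier convergence proof known to us is that of [17], which adapts the methods of Bertsekas and Tsitsiklis [1] and Jiang and Powell [5]. The table compares it with ours.

| Task | Proof in [17] | This article |
|---|---|---|
| Boundedness | Separate argument with a dominating recursion | No separate argument |
| Driving the error to zero | Induction over shrinking radii | One contradiction |
| Passing between scores | Induction with a new slack constant per score | One lowest offending score |
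| Projections that recur forever | Induction in time with two auxiliary processes | One chain of inequalities |
| Imported convergence arguments | Q-learning analysis [1]; reflected noise process [5] | $L^2$ martingale convergence |

Convergence of ordinary Q-learning was established by Watkins and Dayan [14], Tsitsiklis [12], and Jaakkola et al. [4]. Bradtke and Duff [2] formulated the semi-Markov version. Regehr and Ayoub [10] gave an elementary proof through the action-replay process, for a constant discount factor and no projection. Kunnumkal and Topaloglu [6, 7] studied other projections for problems with monotone values. Jiang and Powell [5] analyzed a projection close to that of QLFP, with a finite horizon, monotone values, and bounded observations. These projection results do not apply directly here, because $Q$ need not be monotone.

Several of our ingredients are classical. Rescaling the iterates to prove stability appears in [4, 11, 12]. Evaluating the noise at a fixed function, rather than at the current iterate, appears in Szepesvári and Littman [11] and Wainwright [13]. Peng [8] recently used fixed upper and lower Bellman envelopes to obtain finite-time bounds. Lemma 2 is a variant of the sequence lemma in Derman and Sacks's proof of Dvoretzky's theorem [3]. Lemma 1 is the standard monotone dynamic programming argument [9], applied to this model in [17], and working upward from the lowest state comes from [5, 17]. Our contribution is to combine a single scale, valid for bounded and unbounded errors alike, with a family of upper bounds that the projection respects at every scale.

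## 3 SYSTEM MODEL

### 3.1 Scores, Discounts, and Buyers

The reputation score lies in $\mathcal S=\{-\hat S,\dots,S\}$, and the discount lies in a nonempty set $\mathcal A\subset[0,1]$. Both sets are finite, as they are for the learning algorithms in [17, Section 5]. A sale at discount $a$ earns $k(a)=u-aq$, where $q$ is the list price and $u$ the undiscounted margin. We assume nothing about the sign of $k$.

At score $s$ and discount $a$, the next sale occurs after a random time $W(s,a)\in[0,\infty)$ and brings a random integer rating $R(s,a)$. The new score is $[s+R(s,a)]$, where $[\,\cdot\,]$ denotes clipping to $\mathcal S$. Write $p(\cdot|s,a)$ for its distribution.

**Assumption 1.** *For each $a$, the rating $R(s,a)$ is stochastically non-decreasing in $s$.*

**Assumption 2.** *For each $a$, the waiting time $W(s,a)$ is stochastically non-increasing in $s$.*

**Assumption 3.** *For each $(s,a)$, we have $\mathbb P[W(s,a)>0]>0$.*

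Each follows from the assumption with the same number in [17]. The monotonicity in $a$ assumed there is not needed. Assumptions 1–3 are in force unless we say otherwise.

Profit is discounted in continuous time at rate $\alpha>0$. The expected discount factor of one epoch is

$$\phi(s,a)\triangleq\mathbb E\,e^{-\alpha W(s,a)}.$$

It is positive, less than one by Assumption 3, and non-decreasing in $s$ by Assumption 2.

### 3.2 The Seller's Observations

At epoch $i\ge0$, the seller has score $s_i$ and chooses a discount $a_i$ and a learning rate $\eta_i\ge0$. Let $\mathcal F_i$ be the history up to and including these choices. Given $\mathcal F_i$, the next waiting time $w_{i+1}$ and rating $m_{i+1}$ have the laws of $W(s_i,a_i)$ and $R(s_i,a_i)$. They are conditionally independent, as the product form of the Bellman equation in [17] presupposes. Put

$$s_{i+1}=[s_i+m_{i+1}],\qquad g_i=e^{-\alpha w_{i+1}},\qquad \eta_i(x)=\eta_i\mathbf 1\{(s_i,a_i)=x\}$$

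for each pair $x\in\mathcal S\times\mathcal A$.

## 4 OPTIMAL OFFLINE PROFIT

### 4.1 Optimality Conditions

For $f:\mathcal S\to\mathbb R$, define

$$Hf(s,a)\triangleq\phi(s,a)\Big(k(a)+\sum_{j\in\mathcal S}p(j|s,a)f(j)\Big),\qquad Tf(s)\triangleq\max_{a\in\mathcal A}Hf(s,a).$$

The map $T$ is a maximum-norm contraction with modulus at most $\max\phi<1$. By Banach's theorem it has a unique fixed point $v^*$, and $T^n0\to v^*$. This is the optimal long-term profit, and the table to be learned is $Q\triangleq Hv^*$. For every constant $t$,

$$H(f+t)=Hf+t\phi.\tag{1}$$

### 4.2 Monotonicity

**Lemma 1.** *(a) If $f$ is non-decreasing, $s>-\hat S$, and $Hf(s-1,a)\ge0$, then $Hf(s-1,a)\le Hf(s,a)$.*

*(b) If $\max_a k(a)\ge0$, then $v^*$ is non-decreasing.*

**Remark:** Part (a) applies to $f+t$ for every $t$. By (1), the bound $Hf+t\phi$ therefore survives when a non-negative estimate is copied to a higher score. This explains the unit of error in Section 1.

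The table $Q$ itself need not be monotone. If $u=0$, $q=1$, and $\mathcal A=\{0,\tfrac12\}$, then $v^*=0$ and $Q(s,\tfrac12)=-\tfrac12\phi(s,\tfrac12)$, which gives Case 2. The projection estimate in [17] uses $Q(-\hat S,a)\le Q(1-\hat S,a)$, and so does not cover this example as written.

## 5 ONLINE DISCOUNT SELECTION

### 5.1 The QLFP Algorithm

Starting from a table $Q^{(0)}$, QLFP performs two operations after each sale.

**Update.** For every $x=(s,a)$, set

$$\tilde Q^{(i+1)}(x)=(1-\eta_i(x))\,Q^{(i)}(x)+\eta_i(x)\,g_i\Big(k(a)+\max_{b\in\mathcal A}Q^{(i)}(s_{i+1},b)\Big).\tag{2}$$

**Forward projection.** Set $Q^{(i+1)}=\tilde Q^{(i+1)}$. If $Q^{(i+1)}(s_i,a_i)\ge0$, then for $j=s_i+1,\dots,S$ in this order, replace $Q^{(i+1)}(j,a_i)$ by the larger of itself and $Q^{(i+1)}(j-1,a_i)$.

We use only two properties of the projection. It never lowers an entry, and

$$\text{if it raises the entry }(s,a),\text{ then } s>-\hat S\text{ and }\ 0\le Q^{(i+1)}(s,a)=Q^{(i+1)}(s-1,a).\tag{3}$$

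The learning-rate condition of [17] is that, almost surely,

$$\sum_i\eta_i(x)=\infty\quad\text{and}\quad\sum_i\eta_i(x)^2<\infty\qquad\text{for every pair }x.\tag{4}$$

### 5.2 Comparison Lemmas

The first lemma concerns deterministic real sequences.

**Lemma 2.** *Suppose that $\tau_i\in[0,1]$ for large $i$, that $\sum_i\tau_i=\infty$, and that $\sum_i e_i$ converges. If*

$$y_{i+1}\le(1-\tau_i)y_i+e_i$$

*for all large $i$ with $y_{i+1}>0$, then $\limsup_i y_i\le0$.*

**Remark:** Steps that end at or below zero are unrestricted. The projection will be absorbed by this freedom.

**Lemma 3 (Comparison).** *Assume (4), and fix $f:\mathcal S\to\mathbb R$. Almost surely, the following hold, with limits taken entrywise.*

*(a) If $Tf\ge f$, then $\liminf_i Q^{(i)}\ge Hf$.*

*(b) If $Tf\le f$, and either $f$ is non-decreasing or the projection changes the table only finitely often, then $\limsup_i Q^{(i)}\le Hf$.*

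**Remark:** The iterates are not assumed to be bounded.

### 5.3 Convergence

**Theorem 1.** *Let $\mathcal S$ and $\mathcal A$ be finite, and let Assumptions 1–3 and condition (4) hold. For every initial table, the QLFP estimates satisfy $Q^{(i)}(s,a)\to Q(s,a)$ for all $(s,a)$, almost surely.*

**Remark:** This contains [17, Theorem 4]. That theorem assumes (4) together with conditions on the rating distribution, the exploration probabilities, and the initial table. Once (4) holds, those further conditions play no role.

The order assumptions cannot simply be dropped. Take $\mathcal S=\{0,1\}$, a single discount with $k=1$, ratings uniform on $\{-1,0,1\}$, and $\phi=(3/4,\,1/2)$, violating Assumption 2. Then $Q=(15/7,\,9/7)$. If the estimates converged to $Q$, each late visit to score $0$ would trigger the projection and put the two estimates in non-decreasing order, a contradiction.

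**Corollary 1.** *(a) Under the hypotheses of Theorem 1, almost surely, for all large $i$ and all $s$, every maximizer of $Q^{(i)}(s,\cdot)$ is an optimal discount at $s$.*

*(b) If the projection is omitted, the conclusion of Theorem 1 holds even without Assumptions 1 and 2.*

**Remark:** Part (b) recovers [17, Lemma 5], which is now a by-product rather than a prerequisite.

## 6 PROOFS OF LEMMAS AND THEOREMS

We use two textbook facts. A martingale bounded in $L^2$ converges almost surely [15, Chapter 12]. If $\sum_i b_i$ converges and $(c_i)$ is bounded and monotone, then $\sum_i b_ic_i$ converges (Abel's test).

**Proof of Lemma 1.** (a) The map $z\mapsto f([z])$ is non-decreasing, so Assumption 1 gives

$$\mathbb Ef([s-1+R(s-1,a)])\le\mathbb Ef([s+R(s-1,a)])\le\mathbb Ef([s+R(s,a)]).$$

Thus both factors in the definition of $Hf$ are non-decreasing in the score. Both are non-negative at $s-1$, and (a) follows.

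(b) Let $f$ be non-negative and non-decreasing. A discount with $k(a)\ge0$ shows that $Tf\ge0$. Applying (a) to a discount that attains $Tf(s-1)$ gives $Tf(s-1)\le Tf(s)$. Hence every $T^n0$ is non-negative and non-decreasing, and so is the limit $v^*$. □

**Proof of Lemma 2.** Fix $\varepsilon>0$. Put $r_i=\sum_{j\ge i}e_j$, which tends to zero, and $z_i=y_i+r_i-\varepsilon$. For large $i$, if $z_{i+1}>0$ then $y_{i+1}>0$, and so

$$z_{i+1}\le(1-\tau_i)y_i+r_i-\varepsilon=(1-\tau_i)z_i+\tau_i(r_i-\varepsilon)\le(1-\tau_i)z_i.$$

The positive parts therefore satisfy $z_{i+1}^+\le(1-\tau_i)z_i^+$ for all large $i$. Since $\sum_i\tau_i=\infty$, we get $z_i^+\to0$. Thus $\limsup_i y_i\le\varepsilon$. □

**Proof of Lemma 3.** For each pair $x=(s,a)$, put

$$\xi_i(x)=\eta_i(x)\Big(g_i\big(k(a)+f(s_{i+1})\big)-Hf(x)\Big),\qquad\zeta_i(x)=\eta_i(x)\big(g_i-\phi(x)\big).$$

Both are bounded in absolute value by a constant times $\eta_i(x)$. After multiplication by the $\mathcal F_i$-measurable indicator of $\{\sum_{j\le i}\eta_j(x)^2\le n\}$, they are the increments of $L^2$-bounded martingales. By (4), almost surely there is an integer $n$ for which all these indicators equal one. Hence $\sum_i\xi_i(x)$ and $\sum_i\zeta_i(x)$ converge almost surely. Fix a sample path on which (4) holds and all these series converge. The rest of the proof is deterministic.

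Let $\sigma=-1$ for part (a) and $\sigma=1$ for part (b), so that $\sigma(Tf-f)\le0$. Define

$$E_i(x)=\sigma\big(Q^{(i)}(x)-Hf(x)\big),\qquad\Delta_i=\max_xE_i(x).$$

Suppose, for a contradiction, that $L\triangleq\limsup_i\Delta_i>0$.

*Step 1: Choose a scale and a pair.* Set $D_i=L$ if $L<\infty$, and $D_i=\max\{1,\Delta_0,\dots,\Delta_i\}$ otherwise. In both cases $D_i$ is positive and non-decreasing, and $\limsup_i\Delta_i/D_i=1$. There are finitely many pairs and $\phi<1$, so some pair satisfies

$$\limsup_i E_i(x)/D_i>\phi(x).$$

Fix such a pair $x=(s,a)$ with $s$ smallest. Choose $\rho>1$ so that the left side also exceeds $\rho\phi(x)$, and put

$$t_i=\rho D_i,\qquad y_i=E_i(x)/t_i-\phi(x).$$

Then $\limsup_i y_i>0$. Since $\rho>1$, $\phi>0$, and $s$ is smallest, for all large $i$ we also have

$$\Delta_i\le t_i,\qquad\text{and}\qquad E_i(s-1,a)\le t_i\,\phi(s-1,a)\ \text{ if }s>-\hat S.\tag{5}$$

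In Steps 2 and 3, let $i$ be large with $y_{i+1}>0$.

*Step 2: Remove the projection.* We claim that

$$E_{i+1}(x)\le\sigma\big(\tilde Q^{(i+1)}(x)-Hf(x)\big).\tag{6}$$

This is immediate if $\sigma=-1$, or if the projection does not raise the entry $x$ at this step. As $i$ is large, the only remaining possibility is that $\sigma=1$, $f$ is non-decreasing, and the entry is raised. Then (3), (5), (1), and Lemma 1(a) give

$$0\le Q^{(i+1)}(x)=Q^{(i+1)}(s-1,a)\le H(f+t_{i+1})(s-1,a)\le H(f+t_{i+1})(x).$$

By (1), this says $y_{i+1}\le0$, which we have excluded. So (6) holds.

*Step 3: Obtain the scalar recursion.* For every score $j$, the inequality $\sigma(Tf-f)\le0$ and (5) give

$$\sigma\Big(\max_bQ^{(i)}(j,b)-f(j)\Big)\le\sigma\Big(\max_bQ^{(i)}(j,b)-\max_bHf(j,b)\Big)\le\Delta_i\le t_i.$$

Use this with $j=s_{i+1}$ in (2) and (6). Writing $\tau_i=\eta_i(x)$ and noting that $\tau_ig_i=\tau_i\phi(x)+\zeta_i(x)$, we obtain

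$$0<E_{i+1}(x)\le(1-\tau_i)E_i(x)+\sigma\xi_i(x)+t_i\big(\tau_i\phi(x)+\zeta_i(x)\big).$$

Divide by $t_i$, use $E_{i+1}(x)/t_{i+1}\le E_{i+1}(x)/t_i$, and subtract $\phi(x)$:

$$y_{i+1}\le(1-\tau_i)y_i+e_i,\qquad e_i\triangleq\sigma\xi_i(x)/t_i+\zeta_i(x).$$

The sequence $1/t_i$ is positive and non-increasing, so the series $\sum_ie_i$, taken over all indices, converges by Abel's test. By (4), $\tau_i\to0$ and $\sum_i\tau_i=\infty$. Lemma 2 now gives $\limsup_iy_i\le0$, contradicting Step 1. □

**Proof of Theorem 1.** We have $Tv^*=v^*$ and $Hv^*=Q$. By Lemma 3 with $f=v^*$, it suffices to show that either $v^*$ is non-decreasing or, almost surely, the projection changes the table only finitely often.

If $\max_ak(a)\ge0$, the first alternative is Lemma 1(b). Otherwise every entry of $H0=\phi k$ is negative, so $T0\le0$. Lemma 3(b) with $f=0$ then shows that, almost surely, all entries of $Q^{(i)}$ are eventually negative. By (3), the second alternative holds. □

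**Proof of Corollary 1.** (a) The table is finite, so every strict inequality between entries of $Q$ eventually holds between the same entries of $Q^{(i)}$.

(b) Without the projection, (6) is an identity. Assumptions 1 and 2 enter the proof of Lemma 3 only through Step 2, so both parts of that lemma apply to $f=v^*$ without them. □

## 7 CONCLUSION

We have proved that QLFP converges almost surely in the finite model of Xie, Li, and Lui, under their order, waiting-time, and learning-rate assumptions. The proof rests on two observations. For non-decreasing $f$, the projection respects the bound $Hf+t\phi$ for every $t$. One non-decreasing scale rules out both unbounded errors and bounded errors that persist. The result is asymptotic, and it makes no claim about how much the projection accelerates learning.
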